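# An interior-point algorithm for symmetric cone linear complementarity problems with a Minty solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kheirfam and Mahdavi-Amiri solved monotone linear complementarity problems over a symmetric cone of rank $r$, from an infeasible start, in $O(rL)$ iterations, where $L$ is the logarithm of the inverse relative accuracy. We prove a bound of this order without monotonicity. It suffices that one solution $x^*$, with a known trace bound, satisfies Minty's inequality $\langle x-x^*,Mx+q\rangle\ge0$ at the $\delta$-feasible points of bounded trace, for a known $\delta>0$. For strictly feasible problems, $\delta=0$ is allowed. The number $\delta$, or the depth of a strictly feasible point, enters the bound logarithmically. The dimension does not enter. The algorithm finds a quadratic term that makes the duality gap convex and nearly vanishes at $x^*$, and then minimizes the modified gap. If the inequality holds on the whole truncated cone and the symmetric part of $M$ has $p\le r$ negative eigenvalues, a second algorithm needs $O((1+pL)\sqrt r\,L)$ iterations. This recovers the $O(\sqrt r\,L)$ bound for monotone problems and gives $O(\sqrt r\,L^2)$ for pseudomonotone ones.

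**Keywords:** Non-monotone linear complementarity problem, Minty condition, interior-point algorithm, Euclidean Jordan algebra.

**MSC(2020):** Primary 90C33; Secondary 90C51, 90C26.

## 1. Introduction

Let $(V,\circ)$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$, inner product $\langle x,y\rangle=\operatorname{Tr}(x\circ y)$ and cone of squares $\mathcal K$. For a linear map $M:V\to V$ and $q\in V$, write $s(x)=Mx+q$. The symmetric cone linear complementarity problem asks for a point $x$ with
$$x\in\mathcal K,\qquad s(x)\in\mathcal K,\qquad \langle x,s(x)\rangle=0. \tag{SCLCP}$$
A pair $(x,s)\in\mathcal K\times\mathcal K$ is an *$\epsilon$-solution* if $\|s-s(x)\|\le\epsilon$ and $\langle x,s\rangle\le\epsilon$. We take $0<\epsilon<\|q\|$, since otherwise $(0,0)$ is an $\epsilon$-solution.

The general problem is NP-hard [12]. Polynomial interior-point methods (IPMs) most often require $M$ to be *monotone*, that is, $\langle h,Mh\rangle\ge0$ for all $h\in V$. We use instead a condition that compares a single solution with the nearly feasible points. Fix $R>0$ and put
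$$b=\|M\|R+\|q\|,\qquad L=\ln\frac{3r(1+R)b}{\epsilon},$$
$$\mathcal F_\delta=\{x\in\mathcal K:\ \operatorname{Tr}x\le R,\ s(x)+\delta e\in\mathcal K\},\qquad 0\le\delta\le b.$$

**Assumption 1.** SCLCP has a solution $x^*$ with $\operatorname{Tr}x^*\le R/2$ such that
$$\langle x-x^*,s(x)\rangle\ge0\qquad\text{for all }x\in\mathcal F_\delta. \tag{1.1}$$

The assumption becomes weaker as $\delta$ decreases. The set $\mathcal F_b$ is the whole truncated cone $\{x\in\mathcal K:\operatorname{Tr}x\le R\}$, while $\mathcal F_0$ contains only feasible points. Section 2.2 shows that the assumption covers solvable monotone and pseudomonotone problems, feasible problems with $Z$-matrices, and problems in none of these classes.

Faybusovich [8] analyzed IPMs for monotone SCLCP by Jordan algebraic methods. Kheirfam and Mahdavi-Amiri [10, Theorem 3.8] proved that a full Nesterov–Todd (NT) step method solves the monotone problem from an infeasible start in $O(r\log(1/\epsilon))$ iterations, given bounds on a solution. Yoshise's homogeneous algorithm [18] needs $O(\sqrt r\log(1/\epsilon))$ iterations. The main non-monotone class treated by IPMs is that of $P_*(\kappa)$-matrices [12]; see [6, 13] for recent advances. These matrices have nonnegative principal minors, which Assumption 1 does not require.

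Minty's inequality has long replaced monotonicity in projection methods [15], with complexity polynomial in $1/\epsilon$ [5]. The closest earlier result is due to Anagnostides, Farina, Sandholm and Zhang [2]. Their ellipsoid algorithm solves Lipschitz variational inequalities having a Minty solution in time polynomial in $n$ and $\log(1/\epsilon)$. It applies to our case $\delta=b$, with an iteration count governed by the dimension $n$. For $\delta=0$ it solves the variational inequality on $\mathcal F_0$, whose solutions need not solve SCLCP (Example 2.2). We know of no earlier polynomial bound for that case, and of no earlier bound in terms of $r$ and $L$ alone for $\delta=b$.

Here, we prove the following iteration bounds under Assumption 1.

* For $\delta>0$, the bound is $O(r(L+\ln(b/\delta)))$. Taking $\delta=b$ gives the order of [10, Theorem 3.8] without monotonicity, though with a larger constant.
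* For $\delta=0$, if a strictly feasible point of depth $\kappa$ exists in the sense of (2.4), the bound is $O(r(L+\ln(1/\kappa)))$. The algorithm needs $\kappa$, but not the point.
* For $\delta=b$, if $M+M^*$ has $p\le r$ negative eigenvalues, a second algorithm has the bound $O((1+pL)\sqrt r\,L)$.

The gain over the $O(\sqrt r\,L)$ methods lies in the class of problems, since for monotone data the third bound only matches theirs. For $\delta=b$, the first bound replaces the dimension in cutting-plane methods by the rank. The rank is $O(\sqrt n)$ for a semidefinite cone and $2$ for a second-order cone, but equals $n$ for the orthant.

We work in exact arithmetic. An iteration consists of a bounded number of spectral decompositions, linear systems of order $O(n)$, and semidefiniteness tests of order $n$.

Several of our tools are borrowed. The main step is a barrier form of the extragradient step of Nemirovski [14], and steps are counted with a potential in the manner of Karmarkar [9]. Shifting the comparison point into the interior is a device from online learning [1]. Negative curvature on Dikin ellipsoids was used by Ye [17]. Section 4 adapts the deep-cut argument of [2]. The new ingredients are the curvature estimate of Lemma 3.1 and its use to make the duality gap convex.

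Section 2 gives the algebraic background, examples and search directions. Section 3 presents the algorithm and proves the first two bounds. Section 4 proves the third.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebra

We use the following facts from [7]. The norm is $\|x\|=\langle x,x\rangle^{1/2}$, and $x\succeq y$ means that $x-y$ lies in the cone. For $x,y\succeq0$,
$$0\le\langle x,y\rangle\le\operatorname{Tr}x\operatorname{Tr}y,\qquad \|x\|\le\operatorname{Tr}x.$$

Let $P$ denote the quadratic representation. For $y$ in the interior of the cone, $P(y^{1/2})=P(y)^{1/2}$ is a self-adjoint automorphism of the cone that maps $e$ to $y$. The eigenvalues of $P(y)$ are at least $\lambda_{\min}(y)^2$. If $y^+=P(y^{1/2})a$, then
$$P(y^+)=P(y^{1/2})P(a)P(y^{1/2}),\qquad \det y^+=\det y\,\det a. \tag{2.1}$$
If $\|d\|=t<1$ and $d$ has eigenvalues $\lambda_i$, then
$$-\operatorname{Tr}d-\ln\det(e-d)=\sum_{j\ge2}\sum_i\frac{\lambda_i^j}{j}\le -t-\ln(1-t). \tag{2.2}$$

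### 2.2. The Minty condition

**Proposition 2.1.** *Let $x^*$ solve SCLCP.*

1. *If $M$ is monotone, or more generally $s(\cdot)$ is pseudomonotone on $\mathcal K$, then (1.1) holds on all of $\mathcal K$, and $M+M^*$ has at most one negative eigenvalue.*
2. *If $x\succeq x^*$ for every feasible $x$, then (1.1) holds with $\delta=0$.*
3. *Let $M$ be monotone, let $c$ be an idempotent with $c\circ x^*=0$, and put $Ex=\langle c,x\rangle c-P(c)x$. For every $t\ge0$, the point $x^*$ solves the problem with data $(M+tE,q)$, and (1.1) holds for these data on all of $\mathcal K$.*

*Proof.* (1) Pseudomonotonicity means that $\langle s(x'),x-x'\rangle\ge0$ implies $\langle s(x),x-x'\rangle\ge0$ for $x,x'\in\mathcal K$. The choice $x'=x^*$ gives (1.1). The choice $x'=e$, $x=e+h$, with $h$ small and orthogonal to $s(e)$, gives $\langle h,Mh\rangle\ge0$. Thus $M$ is monotone on a subspace of codimension at most one, a known fact [4].

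(2) Both $x-x^*$ and $s(x)$ belong to $\mathcal K$.

(3) The map $P(c)$ is the orthogonal projection onto the Peirce space $V(c,1)$, and it maps $\mathcal K$ into $\mathcal K$. Hence $E$ is self-adjoint and $Ex^*=0$. For $x\in\mathcal K$ and $a=P(c)x$,
$$\langle x-x^*,Ex\rangle=(\operatorname{Tr}a)^2-\|a\|^2\ge0.$$
Add $t$ times this inequality to the one in (1). ∎

Part (2) applies to every feasible problem over the orthant with a $Z$-matrix, because its feasible set has a least element, which is a solution [3, Section 3.11].

In part (3), let $c$ have rank at least two and let $t>2\|M\|$. The quadratic form of $M+tE$ is then negative definite on the traceless part of $V(c,1)$. Over the orthant, $M+tE$ has positive off-diagonal entries and a negative principal minor of order two. It is therefore neither a $Z$-matrix nor a $P_*(\kappa)$-matrix.

**Example 2.2.** Let $\mathcal K=\mathbb R^2_+$, $s(x)=(1-x_2,\,x_1-1)$ and $R=4$. The problem is monotone and has the solution $(1,1)$. The feasible point $x=(1,0)$ satisfies
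$$\langle s(x),x'-x\rangle=x_1'-1\ge0\qquad\text{for all }x'\in\mathcal F_0,$$
yet $\langle x,s(x)\rangle=1$. So a solution of the variational inequality on $\mathcal F_0$ need not solve SCLCP.

### 2.3. The perturbed problem

Fix $\delta\in[0,b]$ and write $X=\mathcal F_\delta$. The algebra $W=V\times V\times\mathbb R$ has rank $m=2r+1$, and we denote its identity by $e$ as well. Define
$$z(x)=\Big(\frac xR,\ \frac{s(x)+\delta e}{b},\ 1-\frac{\operatorname{Tr}x}{R}\Big)=Ax+z(0).$$
The linear map $A$ is injective, and $X=\{x:z(x)\succeq0\}$. For $x,x'\in X$,
$$\|s(x)\|\le b,\qquad\|x-x'\|\le\sqrt2R,\qquad\operatorname{Tr}z(x)\le1+\sqrt r+r\le m. \tag{2.3}$$
We say that $X$ has *depth* $\kappa>0$ if
$$z(x^\circ)\succeq\kappa e\quad\text{for some }x^\circ\in V. \tag{2.4}$$
By (2.3), this forces $\kappa\le1$.

**Lemma 2.3.** *Let $x^*$ be a solution with $\operatorname{Tr}x^*\le R/2$. If $\delta>0$, then $X$ has depth $\kappa=\delta/(4rb)$. If $\delta=0$ and SCLCP is strictly feasible, then $X$ has some positive depth.*

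*Proof.* For $\delta>0$, take $x^\circ=x^*+\kappa Re$. We have $\|\kappa RMe\|\le\kappa b\sqrt r\le\delta/4$ and $\kappa r\le1/4$. The smallest eigenvalues of the three components of $z(x^\circ)$ are thus at least $\kappa$, $3\delta/(4b)$ and $1/4$, respectively. For $\delta=0$, move slightly from $x^*$ towards a strictly feasible point. ∎

### 2.4. The search directions

The iterate of our method is a point $y$ in the interior of the cone of $W$. Put
$$d_y(x)=P(y^{1/2})z(x)-e,\qquad H_y=A^*P(y)A,\qquad\|h\|_y=\langle h,H_yh\rangle^{1/2}.$$
The operator $H_y$ is positive definite, and
$$\|d_y(x+h)-d_y(x)\|=\|h\|_y,\qquad \|d_y(x)\|\le1\ \Rightarrow\ x\in X. \tag{2.5}$$

Let $G$ be an affine map on $V$ with linear part $N$. For $\tau>0$, consider the system
$$G(x)+\tau A^*P(y^{1/2})d_y(x)=0. \tag{2.6}$$
It is linear in $x$, with matrix $N+\tau H_y$. We call $\tau$ *admissible for $y$* if

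* (a) $N+\frac\tau2H_y$ is monotone, so that (2.6) has a unique solution $x(y,\tau)$; and
* (b) $\|d_y(x(y,\tau))\|\le\frac12$.

Admissibility is decided by one semidefiniteness test and one linear system. If $x$ solves (2.6) and $d=d_y(x)$, then
$$\langle G(x),x'-x\rangle=-\tau\langle d,\,d_y(x')-d\rangle\qquad\text{for all }x'\in V. \tag{2.7}$$

## 3. Infeasible IPM under the Minty condition

### 3.1. The basic procedure

The algorithm calls one procedure twice, with different affine maps. The input of the procedure is a map $G$ and numbers $0<\eta\le B$ such that
$$|\langle G(x),x'-x''\rangle|\le B\qquad\text{for all }x,x',x''\in X. \tag{3.1}$$

> **Algorithm 1: Basic procedure $(G,B,\eta)$.**
>
> 1. Set $y:=e$.
> 2. *Feasibility steps.* Compute the minimizer $x\in V$ of $\|d_y(x)\|$, and let $d=d_y(x)$. If $\|d\|>\frac14$, set $y:=P(y^{1/2})\big(e-\frac{d}{1+\|d\|}\big)$ and repeat Step 2.
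> 3. Set $\tau:=8B$.
> 4. While $\tau>\eta$, do one of the following.
>    * *$\tau$-update.* If $\tau/2$ is admissible for $y$, set $\tau:=\tau/2$.
>    * *Full step.* Otherwise, let $d=d_y(x(y,\tau))$, and set $y:=P(y^{1/2})(e-d)$ and $\tau:=8\tau$.
> 5. Return $y$ and $x=x(y,\tau)$.

An iteration is one pass through Step 2 or through the loop in Step 4. Both kinds of step keep $y$ in the interior of the cone.

In Sections 3.2–3.4 we suppose that (2.4) holds and that some $\hat x\in X$ satisfies
$$\varphi(x):=\langle G(x),x-\hat x\rangle\ge0\qquad\text{for all }x\in X. \tag{3.2}$$
The procedure uses neither $\hat x$ nor $x^\circ$.

### 3.2. An upper bound for the negative curvature

A quadratic that is nonnegative on an ellipsoid can have strong negative curvature only if it is large at the center.

**Lemma 3.1.** *If $\|d_y(x)\|\le\frac12$, then $N+4\varphi(x)H_y$ is monotone.*

*Proof.* Let $\|h\|_y=\frac12$. By (2.5), $x\pm h\in X$. Hence
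$$0\le\varphi(x+h)+\varphi(x-h)=2\varphi(x)+2\langle h,Nh\rangle.$$
This says that $\langle h,Nh\rangle\ge-4\varphi(x)\|h\|_y^2$, and the inequality extends to all $h$ by homogeneity. ∎

**Lemma 3.2.** *Suppose that $\tau$ is admissible for $y$ and $\tau/2$ is not. Let $x=x(y,\tau)$ and $d=d_y(x)$. Then $\varphi(x)>\tau/16$ or $\|d\|>1/6$.*

*Proof.* If $N+\frac\tau4H_y$ is not monotone, Lemma 3.1 gives $4\varphi(x)>\tau/4$.

Otherwise, $x'=x(y,\tau/2)$ exists, and $d'=d_y(x')$ has norm greater than $\frac12$. Put $h=x'-x$ and $a=\|h\|_y=\|d'-d\|$. Subtracting the two systems (2.6) and taking the inner product with $h$, we get
$$\langle h,Nh\rangle+\tfrac\tau2a^2=\tfrac\tau2\langle d,d'-d\rangle.$$
The left side is at least $\frac\tau4a^2$, so $a\le2\|d\|$. Thus $\frac12<\|d'\|\le3\|d\|$. ∎

### 3.3. Values for $\tau$

We next show that the procedure is well defined. This subsection uses neither (2.4) nor (3.2).

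**Lemma 3.3.** *Let $\sigma>0$ and let $N+2\sigma H_y$ be monotone. Suppose that some $x'$ satisfies $\|d_y(x')\|\le\frac14$ and $|\langle G(x'),h\rangle|\le\sigma\|h\|_y$ for all $h$. Then $8\sigma$ is admissible for $y$.*

*Proof.* Condition (a) is clear. Let $x=x(y,8\sigma)$, $d=d_y(x)$, $d'=d_y(x')$ and $a=\|x-x'\|_y$. By (2.7),
$$0=\langle G(x),x-x'\rangle+8\sigma\langle d,d-d'\rangle\ge-\sigma a-2\sigma a^2+4\sigma\big(\|d\|^2+a^2-\|d'\|^2\big).$$
Therefore $\|d\|^2\le\frac1{16}+\frac a4-\frac{a^2}2\le\frac3{32}<\frac14$. ∎

**Lemma 3.4.** *From Step 3 onwards, the current $\tau$ is admissible for the current $y$.*

*Proof.* When Step 2 ends, we have a point $x$ with $\|d_y(x)\|\le\frac14$. If $\|h\|_y=\frac34$, then $x\pm h\in X$, and (3.1) gives
$$|\langle G(x),2h\rangle|\le B,\qquad 4|\langle h,Nh\rangle|=|\langle G(x+h)-G(x-h),2h\rangle|\le2B.$$
By homogeneity, $|\langle G(x),h\rangle|\le B\|h\|_y$ and $|\langle h,Nh\rangle|\le B\|h\|_y^2$ for all $h$. Lemma 3.3 with $\sigma=B$ shows that $8B$ is admissible.

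A $\tau$-update preserves admissibility by definition. Consider a full step, with $x=x(y,\tau)$, $d=d_y(x)$ and $y^+=P(y^{1/2})(e-d)$. Since $\lambda_{\min}(e-d)\ge\frac12$, formula (2.1) gives $\|h\|_y\le2\|h\|_{y^+}$. Hence $N+2\tau H_{y^+}$ is monotone, and by (2.6),
$$|\langle G(x),h\rangle|\le\tau\|d\|\,\|h\|_y\le\tau\|h\|_{y^+}.$$
Let $\lambda_i$ be the eigenvalues of $d$. Using (2.1) again,
$$\begin{aligned}\|d_{y^+}(x)\|^2&=\langle z(x),P(y^+)z(x)\rangle-2\langle y^+,z(x)\rangle+m\\&=\langle e+d,P(e-d)(e+d)\rangle-2\langle e-d,e+d\rangle+m=\sum_i\lambda_i^4\le\tfrac1{16}.\end{aligned}$$
Lemma 3.3 with $\sigma=\tau$ shows that $8\tau$ is admissible for $y^+$. ∎

### 3.4. Analysis of the steps

Put $\theta=\eta/(200B)$ and $x^\theta=(1-\theta)\hat x+\theta x^\circ$. We measure progress by
$$\Phi(y)=\langle y,z(x^\theta)\rangle-\ln\det y.$$

**Lemma 3.5.** *Every feasibility step and every full step decreases $\Phi$ by at least $1/200$.*

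*Proof.* Both steps have the form $y^+=P(y^{1/2})(e-\alpha d)$ with $d=d_y(x)$. Let $t=\|d\|$. By (2.1) and (2.2),
$$\begin{aligned}\Phi(y^+)-\Phi(y)&=-\alpha\langle d,e+d_y(x^\theta)\rangle-\ln\det(e-\alpha d)\\&\le-\alpha\langle d,d_y(x^\theta)-d\rangle-\alpha t^2-\alpha t-\ln(1-\alpha t).\end{aligned} \tag{3.3}$$

In a feasibility step, $d$ is a least-squares residual. It is orthogonal to the range of $P(y^{1/2})A$, so the inner product in the last line vanishes. With $\alpha=1/(1+t)$ and $t>\frac14$, the decrease is at least
$$t-\ln(1+t)\ge\tfrac14-\ln\tfrac54>\tfrac1{100}.$$

In a full step, $\alpha=1$, $t\le\frac12$, $x\in X$ and $\tau>\eta$. By (2.7) and (3.1),
$$-\langle d,d_y(x^\theta)-d\rangle=\frac{\langle G(x),x^\theta-x\rangle}{\tau}\le\frac{-\varphi(x)+\theta B}{\tau}\le-\frac{\varphi(x)}\tau+\frac1{200}.$$
The decrease is therefore at least
$$\frac{\varphi(x)}\tau+\psi(t)-\frac1{200},\qquad\text{where }\psi(t)=t^2+t+\ln(1-t).$$
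We have $\psi(0)=0$, $\psi(\frac16)>\frac1{100}$, and $\psi'(t)=t(1-2t)/(1-t)\ge0$ on $[0,\frac12]$. Thus $\varphi(x)/\tau$ and $\psi(t)$ are both nonnegative, and by Lemma 3.2 one of them exceeds $\frac1{100}$. ∎

**Proposition 3.6.** *Assume (2.4), (3.1) and (3.2), and let $\Lambda=\ln\frac{400B}{\kappa\eta}$. Algorithm 1 stops within $801m\Lambda$ iterations. Its output has the following properties:*

1. *$N+\frac\eta2H_y$ is monotone;*
2. *$\langle y,z(\hat x)\rangle\le2m\Lambda$ and $\operatorname{Tr}y\le m\Lambda\exp(\Lambda)$;*
3. *$z(x)$ is in the interior of the cone, and $\langle G(x),x-\hat x\rangle\le2\eta m\Lambda$.*

*Proof.* Let $a=\theta\kappa/2=\exp(-\Lambda)$. Then $z(x^\theta)\succeq\frac12z(\hat x)+2ae$. Applying $a\lambda-\ln\lambda\ge1+\ln a$ to the eigenvalues of $y$, we obtain
$$\Phi(y)\ge\tfrac12\langle y,z(\hat x)\rangle+a\operatorname{Tr}y+m-m\Lambda.$$
By (2.3), $\Phi(e)\le m$. After a total of $k$ feasibility and full steps, Lemma 3.5 thus gives
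$$\frac k{200}+\frac12\langle y,z(\hat x)\rangle+a\operatorname{Tr}y\le m\Lambda.$$
All three terms are nonnegative. This proves (2) and $k\le200m\Lambda$.

The parameter $\tau$ starts at $8B$, is multiplied by $8$ at each full step, and always exceeds $\eta/2$. There are consequently at most $3k+\log_2(16B/\eta)$ $\tau$-updates. The number of iterations is at most
$$4k+1+\log_2(16B/\eta)\le800m\Lambda+2\Lambda\le801m\Lambda.$$

At termination, $\tau\le\eta$ is admissible. This gives (1), and $\|d_y(x)\|\le\frac12$ shows that $z(x)$ is interior. Finally, let $d=d_y(x)$ and $\hat\zeta=P(y^{1/2})z(\hat x)\succeq0$. Then
$$\|\hat\zeta\|\le\operatorname{Tr}\hat\zeta=\langle y,z(\hat x)\rangle\le2m\Lambda. \tag{3.4}$$
By (2.7),
$$\langle G(x),x-\hat x\rangle=\tau\langle d,\hat\zeta-e-d\rangle\le\tfrac\eta2(2m\Lambda+\sqrt m)\le2\eta m\Lambda.\qquad∎$$

### 3.5. Complexity

Applied to $G=s(\cdot)$, the procedure returns a point $x$ for which we have no bound on the duality gap. We use its other output, $y$. By Proposition 3.6, $y$ defines a quadratic term that makes the gap convex and is small at the unknown solution $x^*$.

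Put $\epsilon_0=\min\{\epsilon,bR\}$. For $B\ge bR$, let
$$\eta(B)=\frac\kappa B\Big(\frac{\epsilon_0}{500m^2}\Big)^2\le B.$$
For $\eta=\eta(B)$, the inequality $(\ln a)^2\le3\sqrt a$, valid for $a\ge1$, yields
$$\Lambda=2\ln\frac{10^4m^2B}{\kappa\epsilon_0},\qquad 2\eta m^2\Lambda^2\le120m^2\sqrt{\eta B/\kappa}\le\frac\epsilon4. \tag{3.5}$$

> **Algorithm 2: Infeasible IPM for SCLCP.**
>
> Input: $R,\epsilon,\delta,\kappa$.
>
> 1. *Convexification.* Run Algorithm 1 with $G=s(\cdot)$, $B_1=2bR$ and $\eta_1=\eta(B_1)$. With its output $y$, define
> $$g(x)=\langle x,s(x)\rangle+\tfrac{\eta_1}2\|P(y^{1/2})z(x)\|^2.$$
> 2. *Minimization.* Run Algorithm 1 with $G=\nabla g$, $B_2=3bR+\eta_1(m\operatorname{Tr}y)^2$ and $\eta_2=\eta(B_2)$. With its output $x$, return $(x,\,s(x)+\delta e)$.

We can now prove the main result.

**Theorem 3.7.** *Let $M$ be any linear map, and let Assumption 1 hold for given $R$ and $\delta\in[0,b]$.*

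1. *Suppose that $\delta>0$. Run Algorithm 2 with $\delta'=\min\{\delta,\epsilon/(2r(1+R))\}$ in place of $\delta$, and with $\kappa=\delta'/(4rb)$. It returns an $\epsilon$-solution after*
$$O\big(r\,(L+\ln(b/\delta))\big)$$
*iterations.*
2. *Suppose that $\delta=0$ and that (2.4) holds for a given $\kappa>0$. Algorithm 2 returns a point $x$ with $x,s(x)\in\operatorname{int}\mathcal K$ and $\langle x,s(x)\rangle\le\epsilon$ after*
$$O\big(r\,(L+\ln(1/\kappa))\big)$$
*iterations.*

*The implied constants are absolute.*

*Proof.* In case (2), put $\delta'=0$. In both cases, (1.1) holds on $X=\mathcal F_{\delta'}$ and $x^*\in X$. The set $X$ has depth $\kappa$, by Lemma 2.3 or by hypothesis. Let $\Lambda_1$ and $\Lambda_2$ be the values of $\Lambda$ in the two calls.

*The first call.* Condition (3.1) follows from (2.3), and (3.2) holds with $\hat x=x^*$. By Proposition 3.6(1), $M+\frac{\eta_1}2H_y$ is monotone, so $g$ is convex. Since $\langle x^*,s(x^*)\rangle=0$, relations (3.4) and (3.5) give
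$$g(x^*)\le\tfrac{\eta_1}2(2m\Lambda_1)^2\le\epsilon/4.$$

*The second call.* Write $\zeta(x)=P(y^{1/2})z(x)$. For $x,x',x''\in X$,
$$\langle\nabla g(x),x'-x''\rangle=\langle s(x)+M^*x,x'-x''\rangle+\eta_1\langle\zeta(x),\zeta(x')-\zeta(x'')\rangle.$$
The first term has absolute value at most $2b\cdot\sqrt2R\le3bR$. On $X$ we have $\zeta(x)\succeq0$ and $\|\zeta(x)\|\le\langle y,z(x)\rangle\le m\operatorname{Tr}y$. Hence $\langle\zeta(x),\zeta(x')\rangle$ and $\langle\zeta(x),\zeta(x'')\rangle$ both lie in $[0,(m\operatorname{Tr}y)^2]$. This proves (3.1) with $B=B_2$.

Let $\hat x$ minimize $g$ on the compact set $X$. By convexity,
$$\langle\nabla g(x),x-\hat x\rangle\ge g(x)-g(\hat x)\ge0\qquad(x\in X),$$
so (3.2) holds. By Proposition 3.6(3) and (3.5), the output $x$ satisfies
$$\langle x,s(x)\rangle\le g(x)\le g(\hat x)+2\eta_2m\Lambda_2\le g(x^*)+\epsilon/4\le\epsilon/2.$$
The returned pair lies in $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$. Its residual has norm $\delta'\sqrt r\le\epsilon$, and its gap is at most $\epsilon/2+\delta'R\le\epsilon$.

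*The number of iterations.* By (3.5), $\Lambda_1=O(L+\ln(1/\kappa))$ and $\ln m\le\Lambda_1$. Proposition 3.6(2) and $\eta_1\le2bR$ give
$$B_2\le bR\big(3+2m^4\Lambda_1^2\exp(2\Lambda_1)\big),$$
so $\Lambda_2=O(\Lambda_1)$. The total is at most
$$801m(\Lambda_1+\Lambda_2)=O\big(r(L+\ln(1/\kappa))\big).$$
In case (1), $\ln(1/\kappa)=O(L+\ln(b/\delta))$. ∎

**Remark 3.8.** In [10], $M$ is monotone, $\|x^*\|_\infty\le\rho_p$ and $\max\{\|s(x^*)\|_\infty,\rho_p\|M\|\}\le\rho_d$. Assumption 1 then holds with $R=2r\rho_p$ and $\delta=b\le4r\rho_d$. Theorem 3.7 gives $O(r\ln(2r(1+\rho_p)\rho_d/\epsilon))$ iterations in that setting, and the same bound holds when monotonicity is replaced by (1.1) on $\mathcal F_b$.

**Remark 3.9.** Assumption 1 need not be checked in advance. By Lemma 3.4, every iteration is defined for arbitrary data. If a call exceeds $801m\Lambda$ iterations, or the returned gap exceeds $\epsilon$, then the hypotheses of Theorem 3.7 are false for the chosen parameters.

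## 4. Problems with few negative eigenvalues

In this section Assumption 1 holds with $\delta=b$, and $p$ is the number of negative eigenvalues of $S=(M+M^*)/2$. We use two known results.

**Lemma 4.1** (short-step path following [8, 11]). *There is an absolute constant $\beta\in(0,1)$ with the following property. Let $(x,s)$ be strictly feasible for a monotone SCLCP of rank $r$, and let $\|P(x^{1/2})s/\mu-e\|\le\beta$ for some $\mu>0$. Then $O(\sqrt r\ln(2+r\mu/\eta))$ iterations produce a feasible pair with gap at most $\eta$.*

**Lemma 4.2** (Vaidya [16]). *Let $D\subset\{u\in\mathbb R^p:\|u\|\le U\}$ be an unknown ball of radius $\omega/2$, where $0<\omega\le U$. Suppose that an oracle, given $u$, either stops or returns $v$ with $\langle v,u'-u\rangle<0$ for all $u'\in D$. The volumetric cutting-plane method makes the oracle stop within $O(p\ln(2pU/\omega))$ calls.*

### 4.1. The monotone subproblems

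One eigenvalue decomposition of $S$ gives a map $C:\mathbb R^p\to V$ such that $CC^*$ is the negative part of $S$. Then $M+CC^*$ is monotone and $\|C\|^2\le\|M\|\le b/R$. Put
$$U=\sqrt{bR},\qquad\omega=\frac{U\epsilon}{5r(1+R)b}\le U,\qquad u^*=C^*x^*.$$
We have $\|C\|\le b/U$ and $\|u^*\|\le U/2$. For $\|u\|\le U$, define
$$G_u(x)=(M+CC^*)x+q-Cu.$$
Its norm is at most $3b$ on $\mathcal F_b$.

**Lemma 4.3.** *For $\|u\|\le U$, we can find in $O(\sqrt r\,L)$ iterations a point $x\in\mathcal F_b$ and a number $\xi\ge0$ such that*
$$\tilde s:=G_u(x)+\xi e\in\mathcal K,\qquad\langle x,\tilde s\rangle+\xi(R-\operatorname{Tr}x)\le\omega^2/2. \tag{4.1}$$

*Proof.* The map $(x,\xi)\mapsto(G_u(x)+\xi e,\ R-\operatorname{Tr}x)$ defines a monotone SCLCP over $\mathcal K\times\mathbb R_+$. Take $x=Re/(r+1)$, $\xi=3b/\beta$ and $\mu=\xi R/(r+1)$. This point is strictly feasible, and its proximity in Lemma 4.1 equals $\|G_u(x)\|/\xi\le\beta$. Apply that lemma with $\eta=\omega^2/2$, noting that $\ln(bR/\omega^2)=O(L)$. ∎

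**Lemma 4.4.** *Let $x\in\mathcal F_b$ and $\xi\ge0$ satisfy (4.1), and let $v=u-C^*x$. If $\|v\|\le\omega$, then $(x,\tilde s)$ is an $\epsilon$-solution. Otherwise, $\langle v,u'-u\rangle<0$ whenever $\|u'-u^*\|\le\omega/2$.*

*Proof.* From (4.1), $\langle\tilde s,x^*\rangle\ge0$ and $\operatorname{Tr}x^*\le R/2$, we get
$$\langle G_u(x),x-x^*\rangle\le\omega^2/2-\xi R/2.$$
Moreover, $s(x)=G_u(x)+Cv$ and $C^*(x-x^*)=u-u^*-v$. Substitution into (1.1) gives
$$\|v\|^2+\xi R/2\le\omega^2/2+\langle v,u-u^*\rangle. \tag{4.2}$$

If $\|v\|\le\omega$, then (4.2) gives $\xi R\le\omega^2+3\omega U\le4\omega U$. Hence
$$\|\tilde s-s(x)\|=\|\xi e-Cv\|\le(4\sqrt r+1)\,b\omega/U\le\epsilon.$$
Also, $\langle x,\tilde s\rangle\le\omega^2\le bR\,\omega/U\le\epsilon$.

If $\|v\|>\omega$, then (4.2) gives $\langle v,u-u^*\rangle>\|v\|^2/2>\omega\|v\|/2$, which proves the second claim. ∎

### 4.2. Complexity

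**Theorem 4.5.** *Let Assumption 1 hold with $\delta=b$, and let $M+M^*$ have $p\le r$ negative eigenvalues. After one eigenvalue decomposition of $M+M^*$, an $\epsilon$-solution can be found in*
$$O\big((1+pL)\sqrt r\,L\big)$$
*iterations. In particular, if $s(\cdot)$ is pseudomonotone on $\mathcal K$ and some solution has trace at most $R/2$, then $O(\sqrt r\,L^2)$ iterations suffice.*

*Proof.* If $p=0$, then $v=0$ in Lemma 4.4, and one subproblem suffices.

For $p\ge1$, apply Lemma 4.2 to the ball $D$ of radius $\omega/2$ about $u^*$, which lies in the ball of radius $U$ about the origin. When $\|u\|>U$, the oracle returns $v=u$. Otherwise it solves the subproblem of Lemma 4.3. By Lemma 4.4, it then either stops with an $\epsilon$-solution or returns a separating vector. There are $O(p\ln(2pU/\omega))=O(pL)$ calls, each costing $O(\sqrt r\,L)$ iterations.

The last statement follows from Proposition 2.1(1). ∎

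For $\delta=b$, Theorems 3.7 and 4.5 together give
$$O\big(\min\{r,\ (1+pL)\sqrt r\}\,L\big)$$
iterations for every $p$. We do not know whether $O(\sqrt r\,L)$ iterations suffice for all $p$.
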